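# Scrambling convex classes: design-free random models for least-squares regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unpenalized least squares in a model drawn at random before anything is known about the inputs. Let $\mathcal F$ be a uniformly bounded convex class of functions on an arbitrary space, with $L_2$ entropy $O(\varepsilon^{-p})$ uniformly over all designs. If $p<1$, we construct a single random function $W$ such that $\mathbb P(\|W-f\|_{L_2(\mu)}\le\varepsilon)\ge \exp(-O(\varepsilon^{-p}))$ as $\varepsilon\to0$, uniformly over all $f\in\mathcal F$ and all designs $\mu$. For the unit ball of a $q$-smooth norm, $p<q$ suffices.

Consequently, for bounded responses, if the minimax risk of a bounded convex class is $O(N^{-r})$ uniformly over known designs, with $2/3<r<1$, then least squares over independent copies of $W$ attains that rate for every unknown design. So does a purely differentially private estimator, at any fixed privacy level.

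We also treat linear models. If the norm has type $q>p$, least squares on Gaussian sample paths has excess risk $O(N^{-\gamma/(\gamma+1)})$, where $\gamma=1+2/p-2/q$. For type 2 this is the minimax exponent. For $p=q=1$, and whenever $1\le q<p<2$, there are classes of type $q$ that no design-free model of either kind approximates. The constructions are existence results, not efficient algorithms.

## 1 Introduction

Let $(x_i,y_i)_{i\le N}$ be i.i.d., with $|y_i|\le2$ and with inputs drawn from a law $\mu$, the *design*, on a measurable space $\mathcal X$. The target $f^*(x)=\mathbb E[y\mid x]$ belongs to a known class $\mathcal F$ of measurable functions bounded by $1$. Write $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$, and
$$L_N(g)=\frac1N\sum_{i\le N}(y_i-g(x_i))^2 .$$
The excess risk of an estimator $\hat g$ is $\|\hat g-f^*\|_\mu^2$. A random model is *design-free* if its law depends neither on $\mu$ nor on the data.

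We measure the size of $\mathcal F$ by the following condition, where $A,p>0$.

> **(H$_p$)** For every finitely supported $\mu$ and every integer $m\ge1$, the class $\mathcal F$ is covered by at most $e^m$ closed balls of $L_2(\mu)$ of radius $Am^{-1/p}$.

The covering may change arbitrarily with $\mu$.

**Regression with random subspaces.** Maillard and Munos [1] minimize $L_N$ over the span $\mathcal G_P$ of $P$ independent Gaussian processes of bounded variance. For targets in the kernel space of the process, they bound the excess risk by $O(N^{-1/2}\log N)$, whatever the design. Their scrambled wavelets cover Sobolev spaces of smoothness $s>d/2$. They ask which spaces admit such a guarantee, and they leave Besov spaces with integrability $\beta<2$ for future work.

**Our motivation.** In [1], one random object serves all designs, and it is supplied by the Hilbert structure of the class. We ask whether a class with no such structure can also be scrambled without loss. Two examples delimit the answer.

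**Motivating Example 1: Besov balls.** Take sufficiently regular orthonormal wavelets $\varphi_{j,l}$ on $[0,1]^d$, and let $1\le\beta\le2$ and $s>d/\beta$. For a small constant $c$, set
$$\mathcal F=\Big\{\sum_{j,l}\alpha_{j,l}\,2^{-j(s+d/2-d/\beta)}\varphi_{j,l}\ :\ \|\alpha\|_{\ell_\beta}\le c\Big\}.$$
Condition (H$_p$) holds with $p=d/s$, even in the supremum norm [2]. Here $s>d/\beta$ reads $p<\beta$. We show that this inequality has a meaning for classes without wavelets, derivatives or a finite-dimensional domain.

**Motivating Example 2: bounded variation.** The unit ball of the sequences of bounded variation is convex and satisfies (H$_1$) [3, Theorem 2.7.5]. Its minimax risk is $O(N^{-2/3})$. Yet no design-free model with a bounded number of elements, or of bounded dimension, approximates it for all designs.

**Our contribution.** We prove that Example 2 marks the boundary for all convex classes.

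- If $\mathcal F$ is convex and $p<1$, one random function charges every ball of every $L_2(\mu)$ as much as (H$_p$) allows. For $q$-smooth balls, $p<q$ suffices (Theorem 6).
- In that range, least squares over copies of this function attains every power rate $N^{-r}$, $r<1$, that any estimator attains, even one that knows $\mu$. Pure differential privacy at a fixed level leaves the rate unchanged (Theorem 8 and Corollary 9).
- For balls of type $q>p$, we bound the error of the linear method of [1] with an exponent that is optimal over such classes (Theorem 7). These balls lie in a reproducing kernel Hilbert space (RKHS) with bounded kernel (Corollary 11).

Section 2 builds the random objects and Section 3 applies them. Section 4 discusses optimality and earlier work.

## 2 Elements of theory about log-concave objects

### 2.1 Geometry of the class

If $\mathcal F$ is convex and $f_0\in\mathcal F$, then $\mathrm{conv}(\mathcal F\cup-\mathcal F)\subset[-1,1]f_0+(\mathcal F-\mathcal F)$. Passing to this hull changes only the constant $A$ in (H$_p$). We may therefore assume that $\mathcal F$ is the closed unit ball of a norm $\|\cdot\|$ on its span $E$.

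Let $1\le q\le2$. The norm is *$q$-smooth* with constant $S$ if
$$\tfrac12\big(\|z+h\|^q+\|z-h\|^q\big)\le\|z\|^q+S^q\|h\|^q\qquad(z,h\in E).$$
It has *type $q$* with constant $T$ if $\mathbb E\|\sum_i r_if_i\|^q\le T^q\sum_i\|f_i\|^q$ for independent random signs $r_i$.

Every norm is $1$-smooth with $S=1$. By induction, $q$-smoothness implies type $q$ with $T=S$. Both properties pass to linear images, equipped with the quotient norm. Example 1 is $\beta$-smooth with $S=1$.

Below, $c_1,c_2,\dots$ are absolute constants, while $C,C_1,\dots$ depend only on $p,q,S,T$. We write $|\cdot|$ for a Euclidean norm and $\Pi_U$ for the orthogonal projection onto $U$. We use that the unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$.

**Lemma 1.** *Let $\mathcal F$ have type $q$. Let $\Lambda$ map $E$ linearly into a Euclidean space, and suppose that $\Lambda\mathcal F$ is covered by $e^{2k}$ balls of radius $v$. If $f_1,\dots,f_k\in\mathcal F$ and the vectors $\Lambda f_i$ span a parallelepiped of $k$-dimensional volume at least $\rho^k$, then $\rho\le c_1Tk^{1/q-1/2}v$.*

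**Proof.** Let $u$ be uniform on $[-1,1]^k$. Conditioning on the $|u_i|$ gives $\mathbb E\|\sum u_if_i\|^q\le T^qk$. Hence at least half of the cube is mapped into $R\mathcal F$, where $R=(2k)^{1/q}T$. Comparing volumes in the span of the $\Lambda f_i$ gives
$$\tfrac12(2\rho)^k\le e^{2k}\big(Rv\sqrt{2\pi e/k}\big)^k.\qquad\blacksquare$$

The next lemma reduces our constructions to finite input spaces.

**Lemma 2.** *Let $\mathcal F$ have type $q$ and satisfy (H$_p$) with $p<q$. For every $\varepsilon>0$, the space $\mathcal X$ has a finite measurable partition such that every $f\in\mathcal F$ oscillates by at most $\varepsilon$ on each cell.*

**Proof.** The evaluation functionals $\delta_x$ lie in the unit ball of $E^*$. Suppose that they are not totally bounded. Then there are $a>0$ and points $x_1,x_2,\dots$ such that each $\delta_{x_i}$ is at distance more than $a$ from the span of its predecessors. By Hahn–Banach, there are $f_i\in\mathcal F$ with $f_i(x_i)>a$ and $f_i(x_j)=0$ for $j<i$.

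Let $\mu$ be uniform on $x_1,\dots,x_k$. By triangularity, $f_1,\dots,f_k$ span a parallelepiped of volume at least $(a/\sqrt k)^k$ in $L_2(\mu)$. Lemma 1 gives $a\le c_1TAk^{1/q-1/p}$, which is false for large $k$.

So the $\delta_x$ have a finite $\eta$-net for every $\eta>0$. Finitely many $f_1,\dots,f_l\in\mathcal F$ are $\eta$-dense in $\mathcal F$ on the points of this net, hence $3\eta$-dense in the supremum norm. Partition $\mathcal X$ by the values of $\lfloor f_i/\eta\rfloor$, $i\le l$, with $\eta=\varepsilon/7$. $\blacksquare$

### 2.2 Log-concave objects

A Gaussian measure changes little when shifted by an element of its kernel space. We need a measure with this property for the elements of a given convex body. We write $\mathrm{KL}(Z\|Z')$ for the relative entropy between the laws of two random vectors.

We use the slicing theorem of Klartag and Lehec [4, (5)–(6)]. It states that a symmetric log-concave density $\phi$ on $\mathbb R^k$ with covariance $\Sigma$ satisfies
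$$\sup\phi=\phi(0)\le c_2^k(\det\Sigma)^{-1/2}.\tag{1}$$

In the next two lemmas, $B$ is a linear image of $\mathcal F$ that spans a Euclidean space $H$ of dimension $m$, and $B$ is covered by $e^m$ balls of radius $v$.

**Lemma 3.** *If $\mathcal F$ is $q$-smooth, there are a subspace $U\subset H$ of dimension $\lceil m/2\rceil$ and a random vector $\xi\in U$ such that*
$$\mathbb E|\xi|^2\le c_3v^2,\qquad \mathrm{KL}(\Pi_Uh+t\xi\,\|\,t\xi)\le S^qm/t^q\quad(h\in B,\ t>0).$$

**Proof.** Let $Z$ have density proportional to $\exp(-m\|z\|_B^q)$, where $\|\cdot\|_B$ is the gauge of $B$. Since $Z$ is symmetric, smoothness gives
$$\mathrm{KL}(Z+h\|Z)=m\,\mathbb E\big(\|Z+h\|_B^q-\|Z\|_B^q\big)\le S^qm\|h\|_B^q.\tag{2}$$
The variable $m\|Z\|_B^q$ has a Gamma law with mean $m/q$. By Markov's inequality, $\|Z\|_B\le2$ with probability at least $1/2$.

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of the covariance of $Z$. Set $k=\lfloor m/2\rfloor+1$, and let $V$ be spanned by the first $k$ eigenvectors. The marginal $\Pi_VZ$ is symmetric and log-concave, so by (1) its density is at most $(c_2/\sqrt{\lambda_k})^k$. With probability at least $1/2$, it falls in a union of $e^m$ balls of radius $2v$. Therefore
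$$\tfrac12\le e^m\Big(2c_2v\sqrt{2\pi e/(k\lambda_k)}\Big)^k .$$
As $m\le2k$, this gives $k\lambda_k\le c_3v^2$.

Let $U$ be spanned by the eigenvectors of indices $k,\dots,m$, and put $\xi=\Pi_UZ$. Then $\dim U=\lceil m/2\rceil\le k$, so $\mathbb E|\xi|^2\le k\lambda_k$. The entropy bound follows from (2), applied to $h/t$, and data processing. $\blacksquare$

**Lemma 4.** *If $\mathcal F$ has type $q$, there is a subspace $U\subset H$ of dimension $\lceil m/2\rceil$ such that $|\Pi_Uh|\le c_4Tm^{1/q-1/2}v$ for all $h\in B$.*

**Proof.** Put $k=\lfloor m/2\rfloor+1$ and $\rho=2c_1Tk^{1/q-1/2}v$. Choose points of $B$ successively, each at distance more than $\rho$ from the span of the previous ones. By Lemma 1, fewer than $k$ points can be chosen. Thus $B$ lies within $\rho$ of a subspace of dimension at most $\lfloor m/2\rfloor$. Take $U$ inside its orthogonal complement. $\blacksquare$

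### 2.3 Expansion of the class for a given design

Let $\mathcal X$ be finite and let $\mu$ have full support. Fix an integer $n\ge1$ and put $\varepsilon=An^{-1/p}$.

Start from $H_0=E\subset L_2(\mu)$. As long as $m_j=\dim H_j$ exceeds $n$, apply Lemma 3 or Lemma 4 to $B=\Pi_{H_j}\mathcal F$, with radius
$$v_j=Am_j^{-1/p}=\varepsilon\,(n/m_j)^{1/p}.$$
This yields a subspace $U_j$. Let $H_{j+1}$ be its orthogonal complement in $H_j$. We obtain an orthogonal decomposition
$$E=U_0\oplus\dots\oplus U_{J-1}\oplus H_J,\qquad\dim H_J\le n.\tag{3}$$
The dimensions at least halve at each step, so
$$\sum_{j<J}(n/m_j)^b\le(1-2^{-b})^{-1}\qquad(b>0).\tag{4}$$
The blocks $U_j$ play the role of the wavelet levels of Example 1.

### 2.4 Removing the design

The expansion (3) depends on $\mu$. The following lemma removes this dependence from any error that is linear in $\mu$ and can be averaged over constructions.

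**Lemma 5.** *Let $\mathcal X$ be finite, let $\mathcal U\subset[0,\infty)^{\mathcal X}$ be convex, and let $b>0$. Suppose that for every fully supported $\mu$, some $u\in\mathcal U$ has $\int u\,d\mu\le b$. Then some $u\in\mathcal U$ has $\max_xu(x)<3b$.*

**Proof.** Otherwise, separate $\mathcal U$ from the open convex set $\{u:\max u<3b\}$. This gives a probability vector $\mu$ with $\int u\,d\mu\ge3b$ on $\mathcal U$. The average of $\mu$ and the uniform law has full support, and integrates every $u\in\mathcal U$ to at least $3b/2$. This is a contradiction. $\blacksquare$

## 3 Back to regression

### 3.1 Approximation error with one random function

Our main result is proved in Appendix A.

**Theorem 6.** *Let $\mathcal F$ be $q$-smooth and satisfy (H$_p$) with $p<q$. There is a random function $W:\mathcal X\to[-1,1]$ such that, for every $f\in\mathcal F$, every design $\mu$ and every integer $n\ge1$,*
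$$\mathbb P\big(\|W-f\|_\mu\le CAn^{-1/p}\big)\ge e^{-Cn}.$$
*In particular, after a change of $A$, this holds for every convex class that satisfies (H$_p$) with $p<1$.*

The conclusion is as strong as possible. Suppose that every ball of radius $\varepsilon$ centered in $\mathcal F$ has probability at least $e^{-n}$. Then a set of points of $\mathcal F$ at mutual distances greater than $2\varepsilon$ has at most $e^n$ elements. So the conclusion implies (H$_p$), with another constant.

Nets in the supremum norm cannot give Theorem 6. For instance, let $\mathcal X$ be the unit ball of $\ell_2$. Let $\mathcal F$ consist of the linear forms in the ellipsoid with semi-axes $k^{-b}$, $b>0$. The entropy in the supremum norm has order $\varepsilon^{-1/b}$, whereas (H$_p$) holds with $1/p=b+1/2$.

### 3.2 Approximation error with random subspaces

Linear models need only a type assumption, but pay a price when $q<2$. Set
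$$\gamma=1+\frac2p-\frac2q .$$
The condition $p<q$ is equivalent to $\gamma>1$. The next theorem is proved in Appendix B.

**Theorem 7.** *Let $\mathcal F$ have type $q$ and satisfy (H$_p$) with $p<q$. For every $n\ge1$ there is a centered Gaussian process, depending only on $\mathcal F$ and $n$, with the following property. If $\mathcal G_P$ is the span of $P\ge Cn$ independent sample paths, then for all $f\in\mathcal F$ and all $\mu$,*
$$\mathbb E\inf_{g\in\mathcal G_P}\|f-g\|_\mu^2\le CA^2n^{-\gamma}.$$

**Example 1 (continued).** The exponent $\gamma$ cannot be improved. For the uniform design, one wavelet level provides at least $2P$ orthogonal elements of $\mathcal F$, each with squared norm of order $P^{-\gamma}$. Any space of dimension $P$ misses, on average, at least half of that squared norm.

### 3.3 Excess risk bounds

An estimator is *$\eta$-differentially private* if replacing one observation changes the probability of every event by a factor of at most $e^\eta$. Below, expectations include the draw of the model. The implied constants depend only on $A,p,q,S,T$, so the bounds are uniform in $\mu$ and in $f^*\in\mathcal F$.

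**Theorem 8.** *Under the assumptions of Theorem 6, let $W_1,\dots,W_M$ be independent copies of $W$, where $M=\lceil e^{(C+1)n}\rceil$.*

*(a) For $n=\lceil N^{p/(2+p)}\rceil$, a minimizer $\hat g$ of $L_N$ among the $W_i$ satisfies*
$$\mathbb E\|\hat g-f^*\|_\mu^2=O(N^{-2/(2+p)}).$$

*(b) Let $1/N\le\eta\le1$ and $n=\lceil(\eta N)^{p/(2+p)}\rceil$. Select $W_i$ with probability proportional to $\exp(-\eta NL_N(W_i)/18)$. This estimator is $\eta$-differentially private, and its expected excess risk is $O((\eta N)^{-2/(2+p)})$.*

*Under the assumptions of Theorem 7, take $n=\lceil N^{1/(\gamma+1)}\rceil$ and $P=\lceil Cn\rceil$.*

*(c) The minimum-norm least-squares fit in $\mathcal G_P$, truncated at $\pm2$, has expected excess risk $O(N^{-\gamma/(\gamma+1)})$.*

**Proof.** *(a) and (b).* By Theorem 6, the probability that no $W_i$ lies within $CAn^{-1/p}$ of $f^*$ is at most $\exp(-e^n)$. Writing $d_i=\|W_i-f^*\|_\mu^2\le4$, we get $\mathbb E\min_id_i=O(n^{-2/p})$.

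Now condition on the $W_i$, and let $Z_i=(y-W_i(x))^2-(y-f^*(x))^2$. Then $\mathbb EZ_i=d_i$, $|Z_i|\le12$ and $\mathbb EZ_i^2\le36d_i$. The inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives $\mathbb Ee^{-Z_i/72}\le e^{-d_i/144}$. The sample means $\bar Z_i$ therefore satisfy
$$\mathbb E\max_i\big(d_i/2-\bar Z_i\big)\le72\log M/N .$$
Consequently, if the expected empirical error of $\hat g$ exceeds the minimum by at most $\Delta$, then
$$\mathbb E\|\hat g-f^*\|_\mu^2\le2\min_id_i+144\log M/N+2\Delta .$$

In (a), $\Delta=0$. In (b), the Gibbs variational formula gives $\Delta\le18\log M/(\eta N)$. Since $\log M=O(n)$, both rates follow. Each squared error lies in $[0,9]$, so replacing an observation changes every selection weight by a factor of at most $e^{\eta/2}$. This proves privacy; the rule is the exponential mechanism [5].

*(c)* We use a leave-one-out argument, as in [6]. Fix the features and take $N+1$ observations. Let $\hat y_i$ be the fitted values and $h_i\in[0,1]$ the leverages, so that $\sum h_i\le P$. Let $u_i$ be the prediction at $x_i$ computed without observation $i$, and let $\tilde u_i$ be its truncation.

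Replacing $y_i$ by $u_i$ makes the $i$-th fitted value equal to $u_i$. Hence $y_i-\hat y_i=(1-h_i)(y_i-u_i)$. Since $|y_i-\tilde u_i|\le\min(|y_i-u_i|,4)$, we get
$$(y_i-\tilde u_i)^2\le(y_i-\hat y_i)^2+32h_i .$$
Sum over $i$ and take expectations. By exchangeability, the expected excess risk is at most
$$\inf_{g\in\mathcal G_P}\|g-f^*\|_\mu^2+\frac{32P}{N+1}.$$
Theorem 7 completes the proof. $\blacksquare$

## 4 Discussion

**Minimax optimality.** Define
$$R_N(\mathcal F)=\sup_\mu\ \inf_{\hat g}\ \sup\ \mathbb E\|\hat g-f^*\|_\mu^2 .$$
The estimator may be randomized and may depend on $\mu$. The inner supremum is over all laws with design $\mu$, $|y|\le2$ and $f^*\in\mathcal F$.

**Corollary 9.** *Let $\mathcal F$ be convex and $2/3<r<1$, or let $\mathcal F$ be $q$-smooth and $2/(2+q)<r<1$. The following are equivalent.*

1. *$R_N(\mathcal F)=O(N^{-r})$.*
2. *(H$_p$) holds for some $A$, with $p=2(1-r)/r$.*
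3. *Least squares over independent copies of one design-free random function has expected excess risk $O(N^{-r})$, uniformly in the design and the target.*
4. *For each fixed $\eta>0$, some $\eta$-differentially private estimator that does not know $\mu$ has that guarantee.*

*Moreover, statement 1 implies that least squares on suitable Gaussian features attains $O(N^{-(2-1/r)})$ for every convex class with $2/3<r<1$. It attains $O(N^{-r})$ for every ball of type 2 with $1/2<r<1$.*

**Proof.** Statements 3 and 4 each imply 1, and Theorem 8 shows that 2 implies both.

To deduce 2 from 1, we use the standard local Fano argument (see [7]). This step needs no convexity. Let $y\in\{\pm2\}$. The laws of one observation under targets $f$ and $f'$ then have relative entropy at most $\|f-f'\|_\mu^2/3$.

Let $\delta\le2$, and take $M$ functions of $\mathcal F$ that are $\delta$-separated and lie in a ball of radius $2\delta$. With $N=O(\delta^{-2/r})$ observations, some estimator has risk at most $\delta^2/16$. It identifies the target among these functions with probability at least $3/4$. Fano's inequality gives
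$$\tfrac34\log M\le\tfrac{16}3N\delta^2+\log2=O(\delta^{-p}).$$
Summing over dyadic scales yields (H$_p$).

The last two claims follow from Theorem 8(c) with $q=1$ and $q=2$. $\blacksquare$

**Sharpness of the thresholds.** Beyond the range of our theorems, design-free approximation can fail altogether.

**Proposition 10.** *Let $p=q=1$, or let $1\le q<p<2$. There are a constant $c>0$ and a class on $\mathcal X=\mathbb N$, of type $q$ and satisfying (H$_p$), with two properties.*

*(a) Every random function $W$ has $\inf_{f,\mu}\mathbb P(\|W-f\|_\mu\le c)=0$.*

*(b) For every $P$, every random space $\mathcal G$ of dimension at most $P$ has $\sup_{f,\mu}\mathbb E\inf_{g\in\mathcal G}\|f-g\|_\mu^2\ge c^2$.*

**Proof.** For $q=1$, take the unit ball of the space $\mathrm{bv}$ of sequences of bounded variation. For $q>1$, take a small ball of the real interpolation space $(\mathrm{bv},\ell_\infty)_{1-1/p,\,p}$. Pisier and Xu [8] proved that, for $1<p<2$, this space has type $q$ for every $q<p$.

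By the definition of the interpolation norm, each element of this ball is within $O(\delta)$, uniformly, of a sequence of $\mathrm{bv}$-norm $O(\delta^{1-p})$. The entropy bound of Example 2 then gives (H$_p$).

In both cases, the class contains a fixed multiple of every step function $f_t(x)=\operatorname{sign}(x-t+\frac12)$. It suffices to treat these functions.

*(a)* Let $t$ be uniform on $\{1,\dots,2^h\}$, and let $\mu_t$ be uniform on the $h$ points queried by binary search for $t$. The answers to the queries are independent fair signs. A fixed function $g$ therefore has the wrong sign at a $\mathrm{Binomial}(h,1/2)$ number of these points. Hence $\|g-f_t\|_{\mu_t}\le1/2$ has probability at most $e^{-h/8}$. Average over $g=W$ and let $h\to\infty$.

*(b)* For $t,x\le M$, put $a_{t,x}=(x-t+\frac12)^{-1}$. By Hilbert's inequality, this matrix has operator norm at most $\pi$. Also $\sigma_t=\sum_x|a_{t,x}|\ge\log M$. For $0<\theta<1$, define
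$$\mu_t(x)=\theta/M+(1-\theta)|a_{t,x}|/\sigma_t .$$

Fix $\mathcal G$, and let $g_t$ be the projection of $f_t$ onto $\mathcal G$ in $L_2(\mu_t)$. Then $\|g_t\|_{\mu_t}\le1$, so $\sum_xg_t(x)^2\le M/\theta$. The matrix $(g_t(x)/\sigma_t)$ has rank at most $P$. Its trace norm is thus at most $\sqrt{P/\theta}\,M/\log M$. It follows that
$$\frac1M\sum_t\big(1-\|f_t-g_t\|_{\mu_t}^2\big)=\frac1M\sum_t\langle f_t,g_t\rangle_{\mu_t}\le\sqrt\theta+\frac{\pi\sqrt{P/\theta}}{\log M}.$$
Average over $\mathcal G$, then let $M\to\infty$ and $\theta\to0$. $\blacksquare$

Thus the threshold $2/3$ in Corollary 9 is sharp for design-free least squares. So is the threshold $p=q$ in Theorem 7 for $q<2$, except possibly at equality. We do not claim that the threshold of Theorem 6 is sharp among $q$-smooth norms with $q>1$.

**Links with RKHS theory.** The assumption of [1], that targets lie in a kernel space, turns out to be a consequence of fast learnability.

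**Corollary 11.** *If $\mathcal F$ has type $q$ and satisfies (H$_p$) with $p<q$, then $\mathcal F$ lies in the unit ball of an RKHS whose kernel satisfies $\sup_xK(x,x)\le C(1+A^2)$. In particular, every convex class with $R_N(\mathcal F)=O(N^{-r})$ for some $r>2/3$ lies in a ball of an RKHS with bounded kernel.*

The proof is at the end of Appendix B.

**Related works.** For a given kernel, random features are well understood through the effective dimension [9, 10]. Prior mass is well understood for given Gaussian and $p$-exponential series priors [11, 12]. These works start from a kernel or a basis. For an abstract class, a prior can be placed on a net [7], but the net depends on the metric, and hence on the design. Rakhlin and Sridharan [13] point out that aggregation and PAC-Bayesian arguments have, for this reason, relied on covers in the supremum norm. Theorem 6 supplies the required prior mass from $L_2$ entropy alone, under its convexity and exponent assumptions.

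Design-free finite models are the probabilistic representations of Beimel, Nissim and Stemmer [14], which characterize pure private learning of binary classes. Feldman and Xiao [15] showed that their size is not controlled by the VC dimension. Design-free linear models were formalized by Kamath, Montasser and Srebro [16]. The step functions in Proposition 10 are a classical obstruction, and the use of Hilbert's matrix follows [17].

The closest technique is the recursive $K$-norm mechanism of Hardt and Talwar [18]. They add noise shaped by a convex body, split the space along covariance eigenvectors, and assume the slicing conjecture; [19] removes that assumption. Lemma 3 and the halving in (3) adapt their idea. Passing from average to coordinatewise error by duality also appears in the study of Gaussian noise mechanisms [20]. Lemmas 1 and 4 are volume estimates of a classical kind [21], and the last step of Appendix B is the usual argument for Gaussian range finders [22]. To our knowledge, the resulting design-free statements, Theorems 6 and 7, and their statistical consequences are new.

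## 5 Conclusion and future works

For bounded convex classes learnable at a power rate faster than $N^{-2/3}$, the model can be drawn before the design is known, with no loss in the rate. The Sobolev condition $s>d/2$ of [1] and its Besov analogue $s>d/\beta$ are both instances of one condition, $p<q$.

Two limitations remain. First, the law of $W$ comes from a separation argument, and Theorem 8(a) uses exponentially many copies. We have no general counterpart of the lazy implementation of [1]. Second, we do not know whether type $q$ can replace $q$-smoothness in Theorem 6.

## A Proof of Theorem 6

Fix $n$ and put $\varepsilon=An^{-1/p}$. In the first two steps, $\mathcal X$ is finite.

**A known design.** Let $\mu$ have full support. We construct random vectors $Z$ and $W$ in $\mathbb R^{\mathcal X}$ such that
$$\mathrm{KL}(f+Z\,\|\,W)\le C_1n\quad\text{for all }f\in\mathcal F,\tag{5}$$
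$$\mathbb E\|Z\|_\mu^2\le C_2\varepsilon^2.\tag{6}$$
The essential point is that the error $Z$ has the same law for every $f$.

Build (3) with Lemma 3, and let $\xi_j\in U_j$ be independent vectors given by that lemma. Put
$$a=\tfrac12(1/p+1/q),\qquad t_j=S(m_j/n)^a .$$
Choose a set of at most $e^n$ points of $H_J$ that is $\varepsilon$-dense for $\Pi_{H_J}\mathcal F$, and let $\zeta$ be uniform on it. Let $G$ be centered Gaussian on $H_J$ with covariance $(\varepsilon^2/n)I$. With all these vectors independent, set
$$Z=G+\sum_{j<J}t_j\xi_j,\qquad W=\zeta+Z .$$

The density of $\zeta+G$ is at least $e^{-n}$ times the Gaussian density centered at the net point nearest to $\Pi_{H_J}f$. Thus
$$\mathrm{KL}(\Pi_{H_J}f+G\,\|\,\zeta+G)\le n+n/2 .$$
Relative entropy adds over the independent blocks of (3). Lemma 3 therefore gives
$$\mathrm{KL}(f+Z\|W)\le\tfrac32n+n\sum_{j<J}(n/m_j)^{aq-1},$$
$$\mathbb E\|Z\|_\mu^2\le\varepsilon^2+c_3S^2\varepsilon^2\sum_{j<J}(n/m_j)^{2/p-2a}.$$
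Both exponents are positive, precisely because $p<q$. Now (4) proves (5) and (6).

**All designs at once.** Consider all pairs of laws $(Z,W)$ that satisfy (5), with $Z$ square integrable. Relative entropy is jointly convex, so this family is closed under mixtures. The associated vectors $(\mathbb EZ(x)^2)_{x\in\mathcal X}$ therefore form a convex set. By (6) and Lemma 5, one pair satisfies both (5) and
$$\mathbb EZ(x)^2\le3C_2\varepsilon^2\qquad\text{for every }x .$$

**An arbitrary input space.** Take the partition of Lemma 2, and let $\kappa(x)$ be a fixed representative of the cell of $x$. Apply the previous steps to the restriction of $\mathcal F$ to the representatives. Extend $Z$ and $W$ to be constant on cells. For any $f\in\mathcal F$ and any $\mu$,
$$\mathbb E\|f\circ\kappa+Z-f\|_\mu^2\le(2+6C_2)\varepsilon^2 .$$
So $f\circ\kappa+Z$ falls, with probability at least $1/2$, in the ball $\mathcal B$ of $L_2(\mu)$ with center $f$ and radius $\sqrt{4+12C_2}\,\varepsilon$. Apply data processing to the indicator of $\mathcal B$ in (5). This gives
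$$C_1n\ge\tfrac12\log\frac1{\mathbb P(W\in\mathcal B)}-\log2 ,$$
that is, $\mathbb P(W\in\mathcal B)\ge\frac14e^{-2C_1n}$.

Finally, mix the functions obtained for $n=1,2,\dots$ with weights $2^{-n}$, and truncate at $\pm1$. Truncation does not increase the distance to $f$, and the weights only change $C$. $\blacksquare$

## B Proof of Theorem 7 and Corollary 11

Put $\varepsilon=An^{-1/p}$ and $\lambda=T^2A^2n^{-\gamma}=T^2n^{2/q-1}\varepsilon^2$. Since $\varepsilon^2\le\lambda$, Lemma 2 reduces Theorem 7 to a finite $\mathcal X$, as in Appendix A.

Let $\mathcal Q$ be the convex set of positive definite matrices $Q$ such that $f^\top Qf\le1$ for all $f\in\mathcal F$. With $D_\mu=\operatorname{diag}(\mu)$, define
$$\mathrm{df}(Q,\mu)=\operatorname{tr}\big(D_\mu(D_\mu+\lambda Q)^{-1}\big)=|\mathcal X|-\lambda\operatorname{tr}\big(Q(D_\mu+\lambda Q)^{-1}\big).$$
Matrix inversion is convex. The first expression shows that $\mathrm{df}$ is convex in $Q$, and the second that it is concave in $\mu$.

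**A known design.** Let $\mu$ have full support, and build (3) with Lemma 4. Every $f\in\mathcal F$ satisfies
$$\|\Pi_{U_j}f\|_\mu\le\rho_j:=c_4Tm_j^{1/q-1/2}v_j .$$
Put $b=1/p-1/q$ and $w_j=\frac12(1-2^{-b})(n/m_j)^b$. By (4), $\sum_jw_j\le1/2$.

Let $\Gamma$ be the positive operator on $L_2(\mu)$ with eigenvalue $\rho_j^2/w_j$ on $U_j$, eigenvalue $2$ on $H_J$, and eigenvalue $\lambda/|\mathcal X|$ on $E^\perp$. Since $\|f\|_\mu\le1$, we have $\langle f,\Gamma^{-1}f\rangle_\mu\le1$ on $\mathcal F$. Thus $Q=D_\mu\Gamma^{-1}$ belongs to $\mathcal Q$. Moreover,
$$\sum_{j<J}\frac{m_j\rho_j^2}{w_j}\le C_3n\lambda\sum_{j<J}(n/m_j)^b\le C_4n\lambda .\tag{7}$$
Therefore
$$\mathrm{df}(Q,\mu)=\operatorname{tr}\big(\Gamma(\Gamma+\lambda)^{-1}\big)\le n+C_4n+1 .$$

**All designs at once.** For an arbitrary $\mu$, let $\mu'$ be its average with the uniform law. Concavity and nonnegativity give $\mathrm{df}(Q,\mu)\le2\,\mathrm{df}(Q,\mu')$. The function $\mathrm{df}$ is continuous and the simplex is compact, so Sion's minimax theorem applies. It yields one $Q\in\mathcal Q$ such that
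$$\sup_\mu\mathrm{df}(Q,\mu)\le\Delta:=C_5n .$$
We take the Gaussian process with covariance $K=Q^{-1}$.

**The approximation error.** Fix $\mu$ and $f\in\mathcal F$, and write $f=K^{1/2}\alpha$, so that $|\alpha|\le1$. Let $s_i$ be the eigenvalues of $\Sigma=K^{1/2}D_\mu K^{1/2}$. Since $\sum_is_i/(s_i+\lambda)\le\Delta$, at most $2\Delta$ of them exceed $\lambda$, and the others sum to at most $2\lambda\Delta$.

Let $V$ be spanned by $\alpha$ and the eigenvectors with $s_i>\lambda$. The features are the columns of $K^{1/2}G$, where $G$ is a standard Gaussian matrix with $P\ge4\Delta+2$ columns. Choose the coefficients $\beta=(\Pi_VG)^\dagger\alpha$, so that $\Pi_VG\beta=\alpha$ almost surely. The mean of the inverse Wishart law gives
$$\mathbb E|\beta|^2=\frac{|\alpha|^2}{P-\dim V-1}\le\frac1{2\Delta}.$$
The residual is $K^{1/2}\Pi_{V^\perp}G\beta$, and $\Pi_{V^\perp}G$ is independent of $\beta$. Hence
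$$\mathbb E\|K^{1/2}G\beta-f\|_\mu^2=\operatorname{tr}(\Pi_{V^\perp}\Sigma)\,\mathbb E|\beta|^2\le\lambda .$$
This proves Theorem 7. $\blacksquare$

**Proof of Corollary 11.** Restrict $\mathcal F$ to a finite subset of $\mathcal X$, and take $n=1$ in the construction for a known design. The matrix $K=Q^{-1}$ satisfies $K\succeq ff^\top$ for all $f\in\mathcal F$. By (7),
$$\int K(x,x)\,d\mu(x)=\operatorname{tr}\Gamma\le2+(C_4+1)T^2A^2 .$$
The matrices that dominate every $ff^\top$ form a convex set. Lemma 5 gives one of them with diagonal at most $C(1+A^2)$, whatever the finite subset.

By compactness in the product topology, there is a kernel $K$ on $\mathcal X$ with the same diagonal bound, such that $K(x,x')-f(x)f(x')$ is positive semidefinite for every $f\in\mathcal F$. This is the criterion for $f$ to lie in the unit ball of the RKHS of $K$. The last assertion of the corollary follows from Corollary 9, after decreasing $r$ below $1$ if necessary. $\blacksquare$
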